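# The Price of Correlation for Dominant-Strategy Location of One Facility with Insufficient Capacity Is 7/6

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the Facility Location Problem with Scarce Resources for one facility on $[0,1]$ that serves $k$ of $n$ agents, with $q=k/n<1$. Auricchio and Zhang showed that a percentile mechanism is asymptotically optimal for independent agents, and proposed relaxing independence. We determine how much of their guarantee survives.

Every joint prior admits a percentile mechanism with Bayesian approximation ratio at most $\min\{\frac76,\frac{3-q}{2}\}$. For $q\ge\frac23$, no dominant-strategy mechanism guarantees a better ratio. This lower bound is exact when $n$ and $k$ are even, and it is approached as $n\to\infty$ by mixtures of two i.i.d. priors with continuous densities. The worst case over all priors and capacities is therefore $\frac76$. Under the weaker ex post notion of truthfulness, it lies between $\frac{10}{9}$ and $\frac76$.

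We also compute the best limit welfare for every finite mixture of i.i.d. priors with positive densities. Finally, suppose that pairwise covariances of threshold events are at most $\kappa$. For $q\ge\frac23$ and $\kappa\le(1-q)^2/16$, we show that the worst-case limit loss per agent lies between $\sqrt\kappa$ and $1.05\sqrt\kappa$.

## 1 Introduction

In the Facility Location Problem with Scarce Resources (FLPSR), agents report their positions and a mechanism opens a facility that cannot serve all of them [4]. The places go to the agents nearest to the facility. In the worst case, truthfulness is expensive: as $n\to\infty$, no deterministic truthful mechanism approximates the optimal Social Welfare (SW) within a factor smaller than $\min\{2,1/q\}$ [4].

Auricchio and Zhang [3] showed that this loss disappears when the agents are drawn independently from a known density. A suitable percentile mechanism then has Bayesian approximation ratio tending to $1$. They also treat agents that are not identically distributed, and list the relaxation of independence as future work. The question is natural, since the demand for a clinic or a relief center often depends on an event that affects many agents at once. The next example shows that knowing the prior is then no longer enough.

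**Motivating example.** Six agents compete for four places. With equal probability, their positions are
$$A=(0,0,0,\tfrac12,1,1)\qquad\text{or}\qquad B=(0,0,\tfrac12,1,1,1).$$
On $A$, a facility at $0$ yields total utility $3.5$, while every location in $[\frac12,1]$ yields $2.5$. Profile $B$ is the mirror image of $A$.

In either profile, the agent at $\frac12$ can misreport so as to produce $C=(0,0,0,1,1,1)$. A truthful mechanism must therefore place the facility between $\frac12$ and its output on $C$, on both $A$ and $B$ (Lemma 2). It obtains at most $2.5$ on one of the two profiles, so its ratio is at least $3.5/3=7/6$.

We prove that no prior, for any number of agents and any capacity, is worse than this one.

**Our Contribution.** All results concern one facility on $[0,1]$. Truthfulness means dominant-strategy truthfulness unless stated otherwise.

In Section 3, we allow arbitrary joint priors. We construct a lottery over percentile mechanisms whose ratio on every profile is at most $\min\{\frac76,\frac{3-q}2\}$ (Theorem 1). Every prior thus admits a single percentile mechanism with this Bayesian ratio. We prove a matching lower bound for all truthful mechanisms when $q\ge\frac23$ and $n,k$ are even (Theorem 2). It follows that $\frac76$ is also the best prior-free ratio that lotteries over truthful mechanisms can guarantee for all $n$ and $k$. The corresponding deterministic constant is $2$.

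In Section 4, we consider priors closer to those of [3]. For finite mixtures of i.i.d. priors with positive densities, we find the best limit welfare and decide when an asymptotically optimal mechanism exists (Theorem 3). We then bound the loss in terms of pairwise covariances (Theorem 4). For $q\ge\frac23$, small covariances and large $n$, this bound is tight within five percent (Theorem 5). At $q=\frac23$, covariance $\frac1{144}$ already suffices to approach the worst ratio $\frac76$.

**Related Work.** Approximate mechanism design for facility location began with Procaccia and Tennenholtz [9], and percentile mechanisms were studied by Sui, Boutilier and Sandholm [10]. Aziz, Chan, Lee and Parkes [4] introduced the one-facility FLPSR and proved the deterministic bounds above. They identified its truthful mechanisms with the generalized medians of Moulin [8] and Border and Jordan [5]. Lemma 2 is a form of the uncompromising property used in [4, 5]. Auricchio, Clough and Zhang [2] extended the model to several facilities. From [3] we take the description of welfare as a partial transport cost, and the observation that optimal percentiles lie in $[\frac q2,1-\frac q2]$.

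Deligkas et al. [6] study facility location with outliers, including randomized mechanisms. They also count only the nearest agents, but they approximate cost and exclude nobody from service, so their bounds do not apply here. Voudouris [11] optimizes lotteries over order statistics for interval covering. We borrow the name *price of correlation* from Agrawal et al. [1], where it denotes a different ratio in stochastic optimization. The passage between priors and lotteries is the easy direction of Yao's principle [12].

## 2 Preliminaries

**The FLP with Scarce Resources.** There are $n$ agents at $\vec x\in[0,1]^n$ and one facility of capacity $k$, where $1\le k<n$. We set $q=k/n$. A facility at $y\in[0,1]$ serves the $k$ nearest agents, with ties broken by a fixed priority order. The utility $u_i(\vec x,y)$ is $1-|x_i-y|$ if agent $i$ is served, and $0$ otherwise. We write
$$SW(\vec x,y)=\frac1n\sum_i u_i(\vec x,y),\qquad SW_{opt}(\vec x)=\max_y SW(\vec x,y).$$

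**Bayesian Mechanism Design.** A mechanism is a measurable map $M:[0,1]^n\to[0,1]$. Following [4], it is *truthful* if
$$u_i\big(\vec x,M(x_i,\vec r_{-i})\big)\ge u_i\big(\vec x,M(r_i,\vec r_{-i})\big)\tag{1}$$
for every agent $i$, all true positions $\vec x$ and all reports $\vec r$. It is *ex post truthful* if (1) holds whenever $\vec r_{-i}=\vec x_{-i}$. The verbal definition in [3] is the first notion, while the inequality displayed there is the second. We give lower bounds for both.

Every generalized median
$$M(\vec x)=\min_{S\subseteq[n]}\max\Big\{a_S,\max_{i\in S}x_i\Big\},\qquad a_S\in[0,1],$$
is truthful [4, Proposition 3.7]. This class contains the constant mechanisms and the *percentile mechanisms*, which return an order statistic $x_{(j)}$ of fixed index.

A prior $\mathcal D$ is any probability distribution on $[0,1]^n$. The Bayesian approximation ratio and the *price of correlation* are
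$$B_{ar}(M,\mathcal D)=\frac{\mathbb E_{\mathcal D}[SW_{opt}(\vec X)]}{\mathbb E_{\mathcal D}[SW(\vec X,M(\vec X))]},\qquad \rho(n,k)=\sup_{\mathcal D}\ \inf_{M\text{ truthful}}B_{ar}(M,\mathcal D).$$
The mechanism may depend on the prior and need not be anonymous.

**Optimal Transport.** For a probability measure $\nu$ on $[0,1]$ with distribution function $F_\nu$, let
$$\mathcal W(\nu,y)=\min\Big\{\int|x-y|\,d\sigma:\ 0\le\sigma\le\nu,\ \sigma([0,1])=q\Big\}.$$
Set $SW(\nu,y)=q-\mathcal W(\nu,y)$ and $SW_{opt}(\nu)=\max_ySW(\nu,y)$. For the empirical measure of $\vec x$, these agree with the definitions above [3, Theorem 2]. Recall that $W_1(\nu,\nu')=\int_0^1|F_\nu-F_{\nu'}|$, and write $t_+=\max\{t,0\}$.

**Lemma 1.** *The welfare $SW(\nu,y)$ is $1$-Lipschitz in $y$ and in $q$. Moreover,*
$$SW(\nu,y)-SW(\nu',y)\le\int_0^y(F_{\nu'}-F_\nu)_++\int_y^1(F_\nu-F_{\nu'})_+\le W_1(\nu,\nu').$$

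We use the following consequences of truthfulness. Throughout, "between" includes the endpoints.

**Lemma 2.** *Let $M$ be truthful.*

1. *If $x_i\in(0,1)$, then $M(\vec x)$ lies between $x_i$ and $M(r_i,\vec x_{-i})$ for every $r_i\in[0,1]$.*
2. *If $\vec x,\vec x'\in(0,1)^n$ and $M(\vec x)<M(\vec x')$, then some agent $i$ satisfies $x_i\le M(\vec x)$ and $x_i'\ge M(\vec x')$.*

All proofs are in the Appendix.

## 3 The Case of Arbitrary Priors

### 3.1 A Lottery over Percentile Mechanisms

To handle all priors at once, we look for a random percentile that performs well on every distribution of positions. The lottery $\mathcal L_q$ draws a percentile $\pi$ independently of the reports and opens the facility at $x_{(\lceil\pi n\rceil)}$.

If $q\le\frac25$, then $\pi$ is uniform on the four points $\frac12\pm\frac q4$ and $\frac12\pm\frac{3q}4$. If $q>\frac25$, then:

- $\pi$ equals each of $\frac q2$ and $1-\frac q2$ with probability $\frac{1-\gamma}2$;
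- with probability $\gamma$, it is uniform on $[\frac12-\omega,\frac12+\omega]$.

The parameters are as follows.

| Capacity | $\gamma$ | $\omega$ |
|---|---|---|
| $2/3\le q<1$ | $1/(3-q)$ | $(1-q)/4$ |
| $4/7\le q<2/3$ | $3/7$ | $(1-q)/4$ |
| $1/2\le q<4/7$ | $3/7$ | $3q/16$ |
| $2/5<q<1/2$ | $3/7$ | $3q/8$ |

**Theorem 1.** *Let $q\in(0,1)$ and $r(q)=\min\{\frac76,\frac{3-q}2\}$. For every probability measure $\nu$ on $[0,1]$,*
$$\mathbb E_{\pi\sim\mathcal L_q}\big[SW(\nu,F_\nu^{-1}(\pi))\big]\ge\frac{SW_{opt}(\nu)}{r(q)},$$
*where $F_\nu^{-1}$ is the left-continuous quantile function. Consequently, for all $1\le k<n$, every prior admits a percentile mechanism with Bayesian approximation ratio at most $r(k/n)$.*

The proof eliminates the positions and works only with ranks. Put $d=(1-q)/q$, and let the *rank* $s\in I=(-d-1,d+1)$ stand for the percentile $\frac12+\frac q2s$. A facility serves a window of ranks $(b-1,b+1)$ with center $b\in[-d,d]$.

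If the facility is at rank $p$, the amount of that window which travels across rank $s$ is at most
$$\ell_{p,b}(s)=\begin{cases}(s-b+1)_+&\text{if }s<p,\\ (b+1-s)_+&\text{if }s\ge p.\end{cases}$$
A facility at the center $c$ of its own window produces the tent $T_c(s)=\ell_{c,c}(s)=(1-|s-c|)_+$.

**Lemma 3.** *Let $P$ be a random rank in $[-d,d]$ and let $\alpha\in(0,1)$. Suppose that for every $c\in[-d,d]$ there is a measurable map $b:[-d,d]\to[-d,d]$ such that*
$$\mathbb E\big[\ell_{P,b(P)}(s)\big]\le2(1-\alpha)+\alpha T_c(s)\qquad\text{for all }s\in I.\tag{2}$$
*Then, for every $\nu$, placing the facility at rank $P$ gives expected welfare at least $\alpha\,SW_{opt}(\nu)$.*

Here $c$ is the center of the optimal window. The map $b$ may depend on $c$ because it is used only in the analysis: the agents actually served are at least as close as those in any window we choose.

### 3.2 Matching Lower Bounds

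All our lower bounds use the measures
$$\nu_{m,t}=\tfrac12\delta_0+m\,\delta_t+(\tfrac12-m)\delta_1$$
and their mirror images.

**Lemma 4.** *Let $q\in[\frac23,1)$, $0<m\le\frac{1-q}2$ and $t\in[\frac12,1)$. Then $SW_{opt}(\nu_{m,t})=\frac12+m(1-t)$, and*
$$SW(\nu_{m,t},y)\le\tfrac12-m(1-t)\qquad\text{for all }y\ge1-t.$$

**Theorem 2.** *Let $n$ and $k$ be even, with $q=k/n\in[\frac23,1)$. There are priors $\mathcal D$ and $\mathcal D'$, each uniform on two profiles, such that:*

1. *$B_{ar}(M,\mathcal D)\ge\frac{3-q}2$ for every truthful $M$;*
2. *$B_{ar}(M,\mathcal D)\ge\frac{3-q}2$ for every continuous ex post truthful $M$;*
3. *$B_{ar}(M,\mathcal D')\ge\frac{4-q}3$ for every ex post truthful $M$.*

Together, Theorems 1 and 2 give our main result.

**Corollary 1.** *For even $n,k$ with $q=k/n\in[\frac23,1)$, we have $\rho(n,k)=\frac{3-q}2$. Moreover,*
$$\max_{1\le k<n}\rho(n,k)=\frac76.$$
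*Both statements remain true if $\rho(n,k)$ is replaced by the best worst-case ratio of a lottery over truthful mechanisms. If $\rho$ is defined using ex post truthful mechanisms, its supremum lies in $[\frac{10}9,\frac76]$.*

## 4 The Case of Mixtures and Weakly Correlated Priors

The priors in Theorem 2 are atomic and strongly correlated. We now show that neither feature is needed for the dominant-strategy lower bound. In statements about limits, $q\in(0,1)$ is fixed and $k=\lfloor qn\rfloor$.

### 4.1 Characterizing the Best Mechanism for a Mixture

A *finite mixture* draws a hidden state $j\in[J]$ with probability $\lambda_j>0$, and then draws the agents i.i.d. from $\mu_j$. We assume that each $\mu_j$ has a density that is positive on $(0,1)$, and write $F_j$ for its distribution function. The case $J=1$ is the i.i.d. model of [3].

For large $n$, the reports reveal the state. Truthfulness, however, limits how the mechanism can use this information. Call $(y_1,\dots,y_J)\in[0,1]^J$ *compatible* if
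$$(y_j-y_l)\big(F_j(y_j)-F_l(y_l)\big)\le0\qquad\text{for all }j,l.\tag{3}$$
In words, if the facility moves to the right from one state to another, its percentile cannot increase. The compatible vectors form a nonempty compact set.

**Theorem 3.** *For every finite mixture,*
$$\lim_{n\to\infty}\ \sup_{M\text{ truthful}}\mathbb E\big[SW(\vec X,M(\vec X))\big]=\max_{\vec y\text{ compatible}}\ \sum_j\lambda_jSW(\mu_j,y_j).$$
*Given a maximizer $\vec y$, the limit is attained by*
$$M_n(\vec x)=\min_j\max\{y_j,x_{(i_j)}\},\qquad i_j=\max\{1,\lceil nF_j(y_j)\rceil\}.\tag{4}$$
*In particular, the Bayesian ratio of truthful mechanisms can tend to $1$ if and only if some compatible vector consists of an optimal location for each $\mu_j$.*

For $J=1$, condition (3) is vacuous, in agreement with [3, Theorem 4]. With two states it can fail for very simple densities.

**Example 1.** Mix the densities $2(1-x)$ and $2x$. An optimal location is a median of the mass it serves. For a strictly decreasing density, this is possible only if the served interval reaches $0$. Hence the optimal locations satisfy $y_1<\frac12<y_2$ and $F_1(y_1)=\frac q2<1-\frac q2=F_2(y_2)$. They are incompatible, so for every $q<1$ the ratio of truthful mechanisms stays bounded away from $1$ as $n\to\infty$.

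### 4.2 The Loss as a Function of the Covariance

For a prior $\mathcal D$, define
$$\kappa(\mathcal D)=\sup_{t\in[0,1]}\ \max_{i\ne j}\ \mathrm{Cov}\big(\mathbf 1\{X_i\le t\},\mathbf 1\{X_j\le t\}\big).$$
This quantity is nonnegative, and it vanishes for pairwise independent agents. The *loss* of a mechanism $M$ is $\mathbb E[SW_{opt}(\vec X)-SW(\vec X,M(\vec X))]$.

**Theorem 4.** *For all $1\le k<n$ and every prior $\mathcal D$, some constant mechanism has loss at most*
$$\sqrt{\frac{13}{12}\Big(\kappa(\mathcal D)+\frac1{4n}\Big)}.$$

Thus $\kappa(\mathcal D)\to0$ is enough for asymptotic optimality. The next result shows that the square root is necessary, and that the factor $\sqrt{13/12}<1.05$ cannot be lowered below $1$, even if all truthful mechanisms are allowed.

**Theorem 5.** *Let $q\in[\frac23,1)$, $0<\kappa\le(1-q)^2/16$ and $\varepsilon>0$. There is an equal mixture $\mathcal D$ of two i.i.d. priors, with continuous positive densities and the same median, such that $\kappa(\mathcal D)\le\kappa$ and the following holds. For all sufficiently large $n$, every truthful mechanism has loss at least $\sqrt\kappa-\varepsilon$ and Bayesian ratio at least $1+2\sqrt\kappa-\varepsilon$.*

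At $\kappa=(1-q)^2/16$, we have $1+2\sqrt\kappa=\frac{3-q}2$. By Theorem 1, stronger correlation cannot increase the ratio any further.

## 5 Conclusions and Future Works

For one facility, the asymptotic optimality proved in [3] survives whenever pairwise covariances vanish, and condition (3) decides whether it survives in a finite mixture. With no assumption on the prior, the best dominant-strategy guarantee valid for all capacities is $\frac76$, and percentile mechanisms achieve it.

We have not determined the exact price of correlation for a fixed $q<\frac23$. For discontinuous ex post truthful mechanisms, the gap between $\frac{10}9$ and $\frac76$ remains open. A further question is how correlation interacts with Equilibrium Stability [2] when there are several facilities.

## Appendix A: Proofs

### Proof of Lemma 1

The Lipschitz bound in $y$ follows from the definition of $\mathcal W$. Since $1-|x-y|=\int_0^1\mathbf 1\{|x-y|\le r\}\,dr$, serving the nearest mass gives
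$$SW(\nu,y)=\int_0^1\min\big\{q,\nu([y-r,y+r])\big\}\,dr.$$
This is $1$-Lipschitz in $q$. For almost every $r$, the integrand for $\nu$ exceeds the one for $\nu'$ by at most
$$\big(F_\nu(y+r)-F_{\nu'}(y+r)\big)_++\big(F_{\nu'}(y-r)-F_\nu(y-r)\big)_+.$$
Integrating over $r$ proves the claim. ∎

### Proof of Lemma 2

*Part 1.* Let $y=M(\vec x)$ and $y'=M(r_i,\vec x_{-i})$. If the claim fails, we may assume by symmetry that $y>x_i$ and $y>y'$. In (1), we keep the reports $\vec x_{-i}$ and choose the true positions of the other agents.

If $y'\ge x_i$, put the others at $0$. Agent $i$ is then the nearest agent to $y'$, and by lying she obtains $1-(y'-x_i)>1-(y-x_i)$. If $y'<x_i$, put the others at $y$. She is not served at $y$, since $k<n$. She is the nearest agent to $y'$, where her utility is positive. Both cases contradict (1).

*Part 2.* We first note that an agent who moves within $(0,1)$ and stays strictly on one side of the output does not change the output. Indeed, let $x_i,r_i<y=M(\vec x)$. Part 1 at $x_i$ gives $M(r_i,\vec x_{-i})\ge y$, and Part 1 at $r_i$ gives $M(r_i,\vec x_{-i})\le y$. The other side is symmetric.

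Now let $y=M(\vec x)<y'=M(\vec x')$, and suppose that no agent has $x_i\le y$ and $x_i'\ge y'$. Define
$$x_i''=\begin{cases}x_i&\text{if }x_i\le y,\\ x_i'&\text{if }x_i'\ge y',\\ (y+y')/2&\text{otherwise.}\end{cases}$$
From $\vec x$ to $\vec x''$, only agents strictly to the right of $y$ move, and they stay strictly to its right. Hence $M(\vec x'')=y$. From $\vec x'$ to $\vec x''$, only agents strictly to the left of $y'$ move, and they stay strictly to its left. Hence $M(\vec x'')=y'$, a contradiction. ∎

### Proof of Lemma 3

Let $Q(s)=F_\nu^{-1}(\frac12+\frac q2s)$ for $s\in I$. Let $dQ$ be the measure on $I$ that gives mass $Q(s')-Q(s)$ to $[s,s')$. Its total mass is at most $1$.

The function $u\mapsto|Q(u)-y|$ is first non-increasing and then non-decreasing. The nearest mass can therefore be taken to be a window, and
$$\mathcal W(\nu,y)=\frac q2\min_{b\in[-d,d]}\int_{b-1}^{b+1}|Q(u)-y|\,du.$$
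Write $|Q(u)-Q(p)|$ as the $dQ$-mass of the half-open interval between $u$ and $p$. Fubini's theorem gives
$$\int_{b-1}^{b+1}|Q(u)-Q(p)|\,du\le\int\ell_{p,b}\,dQ,$$
with equality when $p=b$.

Let $c$ be the center of the window of an optimal location. Since $Q(c)$ is a median of that window, the optimal cost is $\mathcal W^*=\frac q2\int T_c\,dQ$. Integrating (2) for this $c$ yields
$$\mathbb E[\mathcal W(\nu,Q(P))]\le q(1-\alpha)+\alpha\mathcal W^*.$$
The expected welfare is thus at least $\alpha(q-\mathcal W^*)$. ∎

### Proof of Theorem 1

The second assertion follows from the first. Apply the first to the empirical measure of each profile and average over the prior. At least one order statistic does as well as the lottery.

For the first assertion, we verify (2) with $\alpha=1/r(q)$, where $P$ is the rank of $\pi$. Every atom $p$ of $P$ is assigned the window $b(p)=p$, so it contributes the tent $T_p$. The convention for $\ell_{p,b}(s)$ at $s=p$ then plays no role, and we may reflect all ranks about $0$.

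**Case 1: $d\ge\frac32$, that is, $q\le\frac25$.** Here $P$ is uniform on $\{\pm\frac12,\pm\frac32\}\subset[-d,d]$. Tents with centers spaced one apart sum to at most $1$. The left side of (2) is therefore at most $\frac14<\frac27=2(1-\alpha)$.

In the other two cases, $P$ has atoms at $\pm d$. With probability $\gamma$, it equals a uniform variable $U$ on $[-w,w]$, where $w=2\omega/q\le d$.

**Case 2: $d\le\frac12$, that is, $q\ge\frac23$.** Here $w=d/2$, $\gamma=\frac{1+d}{2+3d}$ and $\alpha=2\gamma$. Assign the window $b=c$ to every value of $U$. After multiplication by $2+3d$, inequality (2) reads
$$(\tfrac12+d)(T_{-d}+T_d)+(1+d)\,\mathbb E[\ell_{U,c}]\le2d+2(1+d)T_c.\tag{5}$$

Suppose that $|s|\le d$. Then $|s-c|\le1$ and $T_{-d}(s)+T_d(s)=2-2d$. Also $\mathbb E[\ell_{U,c}(s)]=1-g(s)(s-c)$, where $g(s)$ is $2s/d$ truncated to $[-1,1]$. So (5) is equivalent to
$$2|s-c|-g(s)(s-c)\le2d.$$
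By symmetry, assume $s\ge c$. The left side is then at most $(2-g(s))(s+d)$. For $s\ge d/2$, this equals $s+d\le2d$. For $s\le d/2$, we have $g(s)\ge2s/d$, so it is at most $2(d^2-s^2)/d\le2d$.

Suppose that $s>d$; the case $s<-d$ is symmetric. At such $s$, we have $\mathbb E[\ell_{U,c}]=T_c\ge T_{-d}$, $T_d\le T_{-d}+2d$ and $T_{-d}\le1-2d$. Therefore
$$(\tfrac12+d)(T_{-d}+T_d)\le(1+2d)T_{-d}+d+2d^2\le(1+d)T_c+2d,$$
which gives (5).

**Case 3: $\frac12<d<\frac32$.** Here $\gamma=\frac37$ and $\alpha=\frac67$. By symmetry, assume $c\in[-d,0]$. Put
$$z=1-d,\qquad\theta=2d-1,\qquad\zeta=4d-3,\qquad a=\frac3{2w}.$$
The table below gives the value of $a$ and defines a parameter $\beta$.

| Range | $d$ | $a$ | $\beta$ |
|---|---|---|---|
| R1 | $(\frac12,\frac34]$ | $3/d$ | $1$ |
| R2 | $(\frac34,1]$ | $4$ | $1+\zeta^2/(2\theta)$ |
| R3 | $(1,\frac32)$ | $2$ | $2-1/\theta$ |

In every range, $a\ge2$, $1\le\beta\le\frac32$ and $w+z>0$.

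Let $H(s)=3\Pr[U>s]$, which is $\frac32-as$ truncated to $[0,3]$. Let $p_0=(\frac32-\beta)/a\in[0,w]$, so that $H(p_0)=\beta$. We assign
$$b(U)=\begin{cases}d-1&\text{if }U>p_0,\\ c&\text{if }U\le p_0.\end{cases}$$
Write $L(s)=3\,\mathbb E[\ell_{U,b(U)}(s)]$. After multiplication by $7$, inequality (2) becomes
$$\Phi_c(s):=2T_{-d}(s)+2T_d(s)+L(s)-6T_c(s)-2\le0.\tag{6}$$

*Step 1: reduction to two values of $c$.* For fixed $s$, the part of $\Phi_c(s)$ that depends on $c$ is
$$m_1(s-c+1)_++m_2(c+1-s)_+-6T_c(s),$$
where $m_1,m_2\in[0,3]$ do not depend on $c$. This is non-increasing for $c\le s$ and non-decreasing for $c\ge s$. It suffices to prove (6) for $c=0$ with $s<0$, and for $c=-d$ with arbitrary $s$.

*Step 2: $c=0$ and $s<0$.* Put $T=T_0(s)$ and $G=3-H(s)=(\frac32-a|s|)_+$. Since $s<p_0$,
$$L(s)=\beta(s+2-d)_++(3-\beta)T+2G|s|.$$
We have $2G|s|\le T$, because $a\ge2$ and $(3-4|s|)|s|\le1-|s|$. We also have $(s+2-d)_+\le T+z_+$. Hence $L(s)\le4T+2z_+$, and it remains to show that
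$$T_{-d}(s)+T_d(s)+z_+\le1+T.$$
If $s\ge-d$, this follows from $T_{-d}+T_d\le1$ and $z_+\le T$. If $s<-d$, the left side is $1+d+s+z_+$. This equals $2+s\le1+T$ when $d\le1$, and is less than $1$ when $d>1$.

From now on, $c=-d$ and $\Phi=\Phi_{-d}$. If $s\ge d$, then $L(s)=0$. If $s\le-d$, then $L(s)\le3T_{-d}(s)$. In both cases (6) holds. We may therefore assume $|s|<d$, so that $T_{-d}(s)=(z-s)_+$ and $T_d(s)=(s+z)_+$. Writing $H=H(s)$, we have
$$L(s)=\begin{cases}\beta(s+z+1)_++(H-\beta)(s+d+1)+(3-H)(z-s)_+&\text{if }s\le p_0,\\ H(s+z+1)+(\beta-H)(d-s)+(3-\beta)(z-s)_+&\text{if }s\ge p_0.\end{cases}\tag{7}$$

*Step 3: $s\le\min\{p_0,z\}$.* Put $v=s+d\in(0,1]$. By (7),
$$\Phi(s)=(2H+1)v-3-\beta\min\{\theta,1+v\}+2(v-\theta)_+,$$
and $2H+1\le4+2ad-2av$.

In R1 and R2, the minimum equals $\theta$. We maximize over $v$ the two quadratics obtained by replacing $(v-\theta)_+$ with $0$ and with $v-\theta$. It then suffices to check that
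$$\frac{(ad+2)^2}{2a}\le3+\beta\theta\qquad\text{and}\qquad\frac{(ad+3)^2}{2a}\le3+(\beta+2)\theta.$$
In R1, these read $25d/6\le2+2d$ and $6d\le6d$, which hold for $d\le\frac34$. In R2, the right sides exceed the left sides by $6(1-d)^2$ and $3\zeta^2/8$, respectively.

In R3, we have $v\le1<\theta$, so
$$\Phi(s)\le4(1+d-v)v-3-\beta\min\{\theta,1+v\}.$$
If the minimum is $\theta$, then $\beta\theta=4d-3$ gives $\Phi(s)\le-4(1-v)(d-v)\le0$. Otherwise, we use $\beta-d=(3-2d)(d-1)/\theta\ge0$ to obtain
$$-\Phi(s)\ge4v^2-(4+3d)v+3+d.$$
The right side is affine in $d$. It equals $4v^2-7v+4>0$ at $d=1$, and $(1-v)(\frac92-4v)\ge0$ at $d=\frac32$. It is thus nonnegative throughout R3.

*Step 4: $z<s\le p_0$.* On $[z,p_0]$, we have $H=\frac32-as$ and $s+z+1\ge0$. By (7),
$$\Phi(s)=H\cdot(s+d+1)-\beta\theta+2(s+z)_+-2.$$
Since $a\ge2$ and $s+d+1\ge2$, its derivative is at most $-4+H+2\cdot\mathbf 1\{s>-z\}$. If the indicator is $1$, then $s>|z|$ and $H\le\frac32$. Otherwise, $H\le3$. The derivative is negative in both cases, so $\Phi(s)\le\Phi(z)\le0$ by Step 3.

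*Step 5: $p_0<s<d$.* Put $u=s+z<1$. By (7),
$$\Phi(s)=\beta(1-u)+2Hu+2u_+-(1+\beta)(z-s)_+-2.\tag{8}$$
If $s\ge w$, then $H=0$ and $u>0$, so $\Phi(s)\le(\beta-2)(1-u)\le0$. Assume now that $s<w$, so that $H=\frac32-as$.

In R1, we have $u\ge0$. Using $(z-s)_+\ge2z-u$ in (8) gives
$$\Phi(s)\le\frac{6u(1-u)}d+4d-5\le\frac3{2d}+4d-5=\frac{(2d-1)(4d-3)}{2d}\le0.$$

In R2, we have $u\ge0$ and $0<\zeta\le1$. With $t=s-z$, equation (8) becomes
$$\Phi(s)=(\beta-1)(\theta-t_+)-\zeta^2+(6\zeta-2)t-2(-t)_+-8t^2.$$
The first term is at most $\zeta^2/2$. For either sign of $t$, we have $(6\zeta-2)t-2(-t)_+\le4\zeta t$. Hence $\Phi(s)\le-\frac12(\zeta-4t)^2\le0$.

In R3, we have $(z-s)_+=0$. If $u\le0$, then $0\le s\le\frac12$, $H\ge\frac12$ and $|u|\le\frac12$. It follows that
$$\Phi(s)=\beta-2+|u|(\beta-2H)\le-\tfrac12+\tfrac14<0.$$
If $u>0$, equation (8) becomes
$$\Phi(s)=-\frac1\theta+\Big(5+\frac1\theta-2\theta\Big)u-4u^2.$$
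Here $5+1/\theta-2\theta\le6-2\theta\le4/\sqrt\theta$, where the second inequality is the tangent bound at $\theta=1$. Hence $\Phi(s)\le-(2u-\theta^{-1/2})^2\le0$.

This proves (2) in every case, and Lemma 3 completes the proof. ∎

### Proof of Lemma 4

Each endpoint carries mass at least $\frac12-m\ge\frac q2\ge1-q$. All of the unserved mass can therefore be taken at the endpoint farther from $y$, and
$$SW(\nu_{m,t},y)=\int(1-|x-y|)\,d\nu_{m,t}-(1-q)\min\{y,1-y\}.$$
This function has slope $-(1-q)$ on $(0,\frac12)$, slope $1-q$ on $(\frac12,t)$, and slope $1-q-2m\ge0$ on $(t,1)$. In particular, it takes the same value at $1-t$ and at $t$, so its maximum over $[1-t,1]$ is attained at $1$. Its values at $0$ and $1$ are $\frac12+m(1-t)$ and $\frac12-m(1-t)$. ∎

### Proof of Theorem 2

Put $m=(1-q)/2$. Let $C$ be the profile in which the first $n/2$ agents are at $0$ and the others are at $1$. Fix a group of $mn=(n-k)/2$ agents in each half. For $t\in[\frac12,1]$, obtain $A^t$ from $C$ by moving the right group to $t$. Obtain $B^t$ from $C$ by moving the left group to $1-t$. The empirical measures of these profiles are $\nu_{m,t}$ and its mirror image.

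We assume $M(C)\ge\frac12$. Otherwise, the same argument applies after reflection, with $B^t$ in place of $A^t$. Suppose that, for some $t<1$,
$$M(A^t)\ge1-t.\tag{9}$$
Under the uniform prior on $\{A^t,B^t\}$, Lemma 4 shows that the expected welfare of $M$ is at most $\frac12$, while the optimum is $\frac12+m(1-t)$. The ratio is then at least $1+(1-q)(1-t)$. We take $t=\frac12$ for $\mathcal D$ and $t=\frac23$ for $\mathcal D'$, and prove (9) in each case.

*Part 1.* Starting from $A^{1/2}$, move the agents at $\frac12$ to $1$, one at a time. By Lemma 2, each output lies between $\frac12$ and the next output. Hence $M(A^{1/2})$ lies between $\frac12$ and $M(C)$, which proves (9).

*Parts 2 and 3.* Let $M$ be ex post truthful and put $f(t)=M(A^t)$, so that $f(1)=M(C)$. For $t<1$ and $t'\in[\frac12,1]$, move the right group from $t$ to $t'$, one agent at a time.

In every intermediate profile, each endpoint hosts at least $k/2\ge n-k$ agents. Wherever the facility is, the agents at one endpoint are strictly farther from it than an agent at $t$. An agent at $t$ is therefore always served. By ex post truthfulness, no step brings the facility closer to $t$. Thus
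$$|f(t)-t|\le|f(t')-t|.\tag{10}$$

If $M$ is continuous and $f(\frac12)<\frac12\le f(1)$, then $f(t')=\frac12$ for some $t'$. This contradicts (10) at $t=\frac12$, proving Part 2.

For Part 3, inequality (10) gives $|f(\frac23)-\frac23|\le|f(1)-\frac23|\le\frac13$. Hence $f(\frac23)\ge\frac13$, which is (9). ∎

### Proof of Corollary 1

The upper bounds follow from Theorem 1, and the Bayesian lower bounds follow from Theorem 2. The constants $\frac76$ and $\frac{10}9$ arise at $(n,k)=(6,4)$.

Under the prior $\mathcal D$ of Theorem 2, every truthful mechanism has expected welfare at most $\frac12$. The same holds for every lottery over such mechanisms. On at least one of the two profiles, the lottery therefore has ratio at least $\frac{3-q}2$. ∎

### Proof of Theorem 3

Let $V$ denote the maximum in the statement. We couple the states by drawing $U_1,\dots,U_n$ independently and uniformly from $(0,1)$, and setting $X_i^j=F_j^{-1}(U_i)\in(0,1)$.

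The empirical distribution function of $\vec X^j$ has variance at most $1/(4n)$ at every point. By Lemma 1,
$$\mathbb E\Big[\sup_y|SW(\vec X^j,y)-SW(\mu_j,y)|\Big]\le\frac1{2\sqrt n}+\frac1n.\tag{11}$$

Let $M$ be truthful and put $Y_j=M(\vec X^j)$. If $Y_j<Y_l$, Lemma 2 gives an agent $i$ with $X_i^j\le Y_j$ and $X_i^l\ge Y_l$. It follows that
$$F_j(Y_j)\ge U_i\ge F_l(Y_l).$$
So $(Y_1,\dots,Y_J)$ is compatible in every realization. By (11), the expected welfare of $M$ is at most $V+\frac1{2\sqrt n}+\frac1n$.

Conversely, let $\vec y$ be a maximizer and put $p_j=F_j(y_j)$. Mechanism (4) is the generalized median with $a_S=\min\{y_j:i_j\le|S|\}$, where an empty minimum is $1$. It is therefore truthful. In state $j$, convergence of sample quantiles gives, almost surely,
$$M_n(\vec X^j)\longrightarrow\min_l\max\{y_l,F_j^{-1}(p_l)\}.$$
The term $l=j$ equals $y_j$. For every other $l$, compatibility gives $y_l\ge y_j$ or $p_l\ge p_j$, so that term is at least $y_j$. The limit is thus $y_j$. By (11) and bounded convergence, the expected welfare tends to $V$.

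Finally, (11) shows that the expected optimum tends to $\sum_j\lambda_jSW_{opt}(\mu_j)>0$. Since all $\lambda_j$ are positive, this equals $V$ exactly when some compatible vector is optimal in every state. ∎

### Proof of Theorem 4

Let $v(y)=\mathbb E[SW(\vec X,y)]$, and take the constant mechanism at a maximizer of $v$. Let $F_{\vec X}$ be the empirical distribution function, and put $Z_t=F_{\vec X}(t)-\mathbb E[F_{\vec X}(t)]$. Then
$$\mathbb E[Z_t^2]\le\tau^2:=\kappa(\mathcal D)+\frac1{4n}.$$

Define $Z_t'$ in the same way from an independent copy of $\vec X$, and let $\mathbb E'$ denote expectation over that copy. For either sign,
$$\mathbb E'\big[(\pm(Z_t-Z_t'))_+\big]=\tfrac12\big(\mathbb E'|Z_t-Z_t'|\pm Z_t\big).$$
Apply Lemma 1 to the two empirical measures and take $\mathbb E'$. For every $y$, this gives
$$SW(\vec X,y)-v(y)\le\frac12\int_0^1\big(\mathbb E'|Z_t-Z_t'|+|Z_t|\big)\,dt.$$
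The right side does not depend on $y$. The loss is therefore at most
$$\frac12\int_0^1\big(\mathbb E|Z_t-Z_t'|+\mathbb E|Z_t|\big)\,dt.\tag{12}$$

We bound the integrand by a variant of the classical estimate for the Gini mean difference [7]. Fix $t$. Let $\psi$ be the quantile function of $Z_t$, let $p=\Pr[Z_t>0]$, and let $U$ be uniform on $(0,1)$. Since $Z_t$ is centered,
$$\tfrac12\mathbb E|Z_t-Z_t'|=\mathbb E[(2U-1)\psi(U)],\qquad\tfrac12\mathbb E|Z_t|=\mathbb E[\mathbf 1\{U>1-p\}\psi(U)].$$
Their sum is the covariance of $\psi(U)$ with $2U+\mathbf 1\{U>1-p\}$. The latter variable has variance $\frac13+3p(1-p)\le\frac{13}{12}$. By the Cauchy–Schwarz inequality, (12) is at most $\tau\sqrt{13/12}$. ∎

### Proof of Theorem 5

Put $m=2\sqrt\kappa\le\frac{1-q}2$ and fix $\eta>0$. Choose probability measures $\chi_0,\chi_1,\chi_2$ with continuous densities such that:

- $\chi_0$ is symmetric about $\frac12$, has positive density, and satisfies $W_1(\chi_0,\frac12\delta_0+\frac12\delta_1)\le\eta$;
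- $\chi_1$ is supported in $[0,\frac12]$ and satisfies $W_1(\chi_1,\delta_0)\le\eta$;
- $\chi_2$ is supported in $[\frac12,1]$ and satisfies $W_1(\chi_2,\delta_{1/2})\le\eta$.

Let $\mu_1=(1-2m)\chi_0+m\chi_1+m\chi_2$, and let $\mu_2$ be its mirror image. Both have median $\frac12$, and $W_1(\mu_1,\nu_{m,1/2})\le\eta$.

The two measures share the component $(1-2m)\chi_0$. The remainder of each has mass $m$ on each half of the interval, so $|F_1-F_2|\le m$ everywhere. Their equal mixture therefore satisfies
$$\kappa(\mathcal D)=\sup_t\tfrac14\big(F_1(t)-F_2(t)\big)^2\le\frac{m^2}4=\kappa.$$

If $y_1<\frac12<y_2$, then $F_1(y_1)<\frac12<F_2(y_2)$, which violates (3). Every compatible pair thus has $y_1\ge\frac12$ or $y_2\le\frac12$. By Lemmas 1 and 4, its average welfare is at most
$$\frac12\Big(\frac{1+m}2+\frac{1-m}2\Big)+\eta=\frac12+\eta.$$
By Theorem 3, this bounds the limit of the best truthful welfare. The expected optimum tends to at least $\frac{1+m}2-\eta=\frac12+\sqrt\kappa-\eta$. Both claims follow by taking $\eta$ small and then $n$ large. ∎
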